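# Convergence rates of the block BNS limited-memory variable metric method and the role of its global convergence parameter

Claude

*Autonomous unpublished manuscript*

**Abstract:** The block BNS method of Vlček and Lukšan is known to converge for uniformly convex functions with bounded Hessians. We strengthen this theorem without changing the algorithm. R-linear convergence of function values, at a rate independent of the dimension, is proved under scale-free conditions on the gradient and on the curvature of level sets. These conditions admit nonconvex functions and Hessians that vanish or are unbounded at the minimizer. For uniformly convex functions with bounded continuous Hessians, the asymptotic Q-factor is at most the worst-case factor of steepest descent, for every memory size. If the Hessian is also Lipschitz, accuracy $\epsilon$ is reached in $O(\kappa\log(1/\epsilon))$ iterations, where $\kappa$ is the condition number, plus an explicit number of iterations independent of $\epsilon$. All these results need a positive safeguard parameter. With this parameter set to zero and memory four, the method can converge to a nonstationary point of a uniformly convex $C^\infty$ function.

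**Keywords:** Unconstrained minimization, limited-memory methods, the block BFGS update, global convergence, rate of convergence

## 1 Introduction

We study the block BNS method, introduced in [13] (see also [14]), for the large scale problem
$$\min f(x):\ x\in\mathcal R^N .$$

Like other variable metric methods, it generates points $x_{k+1}=x_k+s_k$, $s_k=-t_kH_kg_k$, where $g_k=\nabla f(x_k)$. With $f_k=f(x_k)$, $y_k=g_{k+1}-g_k$, $b_k=s_k^Ty_k$ and $\sigma_k=-g_k^Ts_k$, the stepsizes $t_k>0$ satisfy the Wolfe conditions
$$f_k-f_{k+1}\ge\varepsilon_1\sigma_k,\qquad b_k\ge(1-\varepsilon_2)\sigma_k, \tag{1.1}$$
where $0<\varepsilon_1<1/2$ and $\varepsilon_1<\varepsilon_2<1$.

The L-BFGS [8] and BNS [2] methods build $H_k$ from the last $\hat m$ pairs $(s_j,y_j)$, one pair at a time. The block BNS method groups these pairs into matrices $S,Y$ and applies the block BFGS update (see [12], [13])
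$$\mathcal U(H;S,Y)=SA^{-1}S^T+P^THP,\qquad A=S^TY,\quad P=I-YA^{-1}S^T. \tag{1.2}$$
The result is unsymmetric in general, and the grouping is chosen anew in every iteration. A global convergence parameter $\varepsilon_D>0$ keeps the matrices $A$ away from singularity.

Theorem 6.1 in [13] states that $g_k\to0$ if $f$ is uniformly convex with a bounded Hessian. Its proof gives an angle bound that is exponentially small in $N$. For L-BFGS, linear convergence on this class was proved in [8]; as noted in [5], the proved rate is worse than that of steepest descent. The bounds in [9] do not involve $N$, but they are exponential in the memory, and nonconvex functions are handled there by modifying the method. The block method in [5] uses Hessian-vector products and full matrices. Explicit global rates for the full BFGS method are given in [6], [11].

We improve the theorem of [13] for the same algorithm.

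- Theorem 4.1 replaces uniform convexity and the bound on the Hessian by the weaker Assumption 4.1. It gives an R-linear rate independent of $N$.
- Theorem 4.2 gives the rate of steepest descent, with a factor independent of $N$, $\hat m$ and $\varepsilon_D>0$. This holds asymptotically at a minimizer near which the Hessian is continuous and positive definite. For uniformly convex functions with bounded Lipschitz Hessians, a factor of the same order holds in all but an explicit number of iterations.
- Theorem 5.1 shows, for $\hat m=4$, that convergence can fail if $\varepsilon_D=0$. The counterexamples for BFGS in [3], [4] are nonconvex, and the uniformly convex one in [7] concerns the DFP update.

Section 2 contains estimates for one block update, which are applied to the whole method in Section 3. Convergence and its rate are established in Section 4, and the counterexample is constructed in Section 5.

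We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $G(x)$ for the Hessian and $\bar H=(H+H^T)/2$. A matrix $H$ is called positive definite if $\bar H$ is, and then $|x|_H^2=x^THx$. Further, $\Psi(\kappa)=4\kappa/(1+\kappa)^2$, so that $\Psi(\kappa)\ge1/\kappa$ for $\kappa\ge1$. For symmetric positive definite $\Gamma$ we set
$$\cos\theta_k(\Gamma)=\frac{\sigma_k}{|g_k|_{\Gamma^{-1}}|s_k|_\Gamma},\qquad \theta_k=\theta_k(I).$$
Only runs that do not terminate at a minimizer are considered.

## 2 The block BFGS update

Let $A$ and $H$ be positive definite and $H_+=\mathcal U(H;S,Y)$. For $x,x'\in\mathcal R^N$ put $v=A^{-1}S^Tx$ and $v'=A^{-1}S^Tx'$. Then
$$x=Px+Yv,\qquad S^TPx=0,\qquad x'^TH_+x=v^TAv'+(Px')^TH(Px). \tag{2.1}$$
In particular, $|x|_{H_+}^2=|v|_A^2+|Px|_H^2$, so $H_+$ is positive definite. The update commutes with the substitution $S\to\Gamma^{1/2}S$, $Y\to\Gamma^{-1/2}Y$, $H\to\Gamma^{1/2}H\Gamma^{1/2}$. We may therefore take $\Gamma=I$ in the proofs of this section.

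### 2.1 Basic estimates

We call $H$ *$\tau$-sectorial* if $|x'^T(H-\bar H)x|\le\tau|x'|_H|x|_H$ for all $x,x'$.

**Lemma 2.1.** *(a) If $A$ and $H$ are $\tau$-sectorial, then so is $H_+$.*

*(b) If $H_k$ is $\tau$-sectorial and $a\Gamma^{-1}\preceq\bar H_k\preceq c\Gamma^{-1}$ with $a>0$, then $\cos^2\theta_k(\Gamma)\ge\Psi(c/a)/(1+2\tau)^2$.*

**Proof.** Part (a) follows from (2.1) and the Schwarz inequality. For (b) we omit the index $k$ and write $\Psi=\Psi(c/a)$. From $(\bar H-aI)(cI-\bar H)\succeq0$ we get the Kantorovich bound $|\bar Hg||g|\le|g|_H^2/\sqrt\Psi$. Moreover,
$$|(H-\bar H)g|\,|g|\le\tau\sqrt{c/a}\,|g|_H^2\le2\tau|g|_H^2/\sqrt\Psi .$$
Adding the two bounds gives the result. □

The next lemma is a block analogue of Lemma 4.1 in [9].

**Lemma 2.2.** *Suppose that*
$$|Sv|^2\le|v|_A^2/\mu',\qquad|Yv|^2\le L'|v|_A^2\qquad\text{for all }v, \tag{2.2}$$
*and let $\chi=L'/\mu'$. Then $A$ is $\sqrt\chi$-sectorial. If $aI\preceq\bar H\preceq cI$ with $a>0$ and $c\ge1/\mu'$, then $(1/a+L')^{-1}I\preceq\bar H_+\preceq5\chi cI$.*

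**Proof.** We have $|v^TAv'|\le|Sv||Yv'|\le\sqrt\chi|v|_A|v'|_A$. This proves the first claim and shows that $\chi\ge1$.

In (2.1), $|v|_A^2=(Sv)^Tx$, so $|v|_A^2\le|x|^2/\mu'$. Hence $|Yv|\le\sqrt\chi|x|$ and $|Px|\le2\sqrt\chi|x|$, which gives the upper bound. The lower bound follows from
$$|x|^2\le(|Px|+|Yv|)^2\le(1/a+L')\big(a|Px|^2+|v|_A^2\big).\qquad\square$$

For data close to those of a quadratic function, almost nothing is lost in an update. This is a multiplicative form of the bounded deterioration principle of [1].

**Lemma 2.3.** *Suppose that $0\le\eta<1$ and*
$$|(Y-\Gamma S)v|_{\Gamma^{-1}}\le\eta|Sv|_\Gamma\qquad\text{for all }v. \tag{2.3}$$
*Then $A$ is $\eta/(1-\eta)$-sectorial. If $a\Gamma^{-1}\preceq\bar H\preceq c\Gamma^{-1}$ with $0<a\le1\le c$, then*
$$(1-\eta)^3a\,\Gamma^{-1}\preceq\bar H_+\preceq(1-\eta)^{-3}c\,\Gamma^{-1}.$$

**Proof.** By (2.3), $(1-\eta)|Sv|^2\le|v|_A^2\le(1+\eta)|Sv|^2$ and $|v^T(A-\bar A)v'|\le\eta|Sv||Sv'|$. This proves the first claim.

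In (2.1) the vectors $Px$ and $Sv$ are orthogonal. With $R=|Px+Sv|$ we therefore have
$$(1-\eta)R\le|x|\le(1+\eta)R,\qquad a(1-\eta)R^2\le|x|_{H_+}^2\le c(1+\eta)R^2 .$$
It remains to use $1+\eta\le(1-\eta)^{-1}$. □

### 2.2 Corrected vectors

Let $(s_-,y_-)$ and $(s,y)$ be the last two pairs of columns of $S,Y$, and let $b_-=s_-^Ty_-$. The method sometimes uses the corrected pair
$$\hat s=s-(s^Ty_-/b_-)s_-,\qquad\hat y=y-(y^Ts_-/b_-)y_-. \tag{2.4}$$

**Lemma 2.4.** *We have $\hat s^T\hat y>0$. If $S,Y$ satisfy (2.2), then so do $\hat s,\hat y$. If $S,Y$ satisfy (2.3) with $\eta\le1/5$, then $\hat s,\hat y$ satisfy it with $4\eta$.*

**Proof.** Write $\hat s=Sv$ and $\hat y=Yv'$ with the coefficients in (2.4). Since $y_-^T\hat s=s_-^T\hat y=0$, we have $|v|_A^2=|v'|_A^2=\hat s^T\hat y$. This proves the first two claims.

For the last claim let $z=Sv'$. The same orthogonality relations and (2.3) give $|s_-^Tz|\le\eta|s_-||z|$ and $|s_-^T\hat s|\le\eta|s_-||\hat s|$. As $z-\hat s$ is parallel to $s_-$, it follows that $|z-\hat s|\le\eta(|z|+|\hat s|)$. Thus $|z|\le\frac32|\hat s|$ and $|\hat y-\hat s|\le\eta(2|z|+|\hat s|)\le4\eta|\hat s|$. □

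## 3 The block BNS method

We restate Algorithm 5.1 of [13], leaving out the compact matrix representation, which does not affect the iterates. The indices of the stored pairs form the set $J_k=\{j\ge0:\ k-\hat m\le j<k\}$.

**Algorithm 3.1**

*Data:* $\hat m>1$, $\varepsilon_1$, $\varepsilon_2$, tolerances $\delta_1,\dots,\delta_6>0$, and $\varepsilon_D\in(0,1)$.

*Step 0: Initiation.* Choose $x_0$ and set $H_0=I$, $k=0$.

*Step 1: Line search.* Find $x_{k+1}$ satisfying (1.1) and set $k:=k+1$.

*Step 2: Splitting.* Divide $J_k$ into blocks of consecutive indices, working backwards from the newest pair.

- The candidate for the next block is the longest run in which $(s_i^Ty_j-s_j^Ty_i)^2\le\delta b_ib_j$ for all $i,j$. Here $\delta=\delta_1$ for the newest block and $\delta=\delta_2$ otherwise.
- Perform Gaussian elimination on the candidate's $\bar A$, starting from the bottom right corner. Accept pairs as long as the pivots exceed $\varepsilon_D\operatorname{Tr}\bar A$, and always accept at least one pair.
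- If the newest block has at least four pairs, tests involving $\delta_3,\dots,\delta_6$ may cut it to one pair or mark it for correction.

*Step 3: Updating.* Start from $H=\zeta I$, $\zeta=b_{k-1}/|y_{k-1}|^2$, and set $H:=\mathcal U(\bar H;S,Y)$ for each block, from the oldest to the newest. A marked block is used without its last pair and is followed by $H:=\mathcal U(H;\hat s,\hat y)$. Set $H_k=H$ and go to Step 1.

In Sections 3 and 4 we use only one property of Step 2, which is recorded in (6.3) of [13]: every block of $q$ pairs is positive definite and satisfies
$$\det\bar A\ge(\varepsilon_D\operatorname{Tr}\bar A)^q. \tag{3.1}$$
Our positive results therefore hold for every splitting rule with this property. We denote
$$\Omega=\varepsilon_D^{-1}\min\{\varepsilon_D^{1-\hat m},\ \exp(1/(e\varepsilon_D))\}.$$
For fixed $\varepsilon_D$, this number is bounded independently of $\hat m$.

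**Lemma 3.1.** *Every block satisfies $\big(\sum_j|v_j|\sqrt{b_j}\big)^2\le\Omega|v|_A^2$ for all $v$, where $j$ runs over the block.*

**Proof.** The case $q=1$ is clear. Let $r=q-1\ge1$ and $T=\operatorname{Tr}\bar A$. The left side is at most $T|v|^2$. The product of the $r$ largest eigenvalues of $\bar A$ is at most $(T/r)^r$. By (3.1), the smallest eigenvalue is therefore at least $\varepsilon_DT(\varepsilon_Dr)^r$. Finally, $(\varepsilon_Dr)^r$ is at least $\varepsilon_D^{\hat m-1}$ and at least $\exp(-1/(e\varepsilon_D))$. □

**Lemma 3.2.** *Let $k\ge1$, and let $|s_j|^2\le b_j/\mu_0$ and $|y_j|^2\le L_0b_j$ for $j\in J_k$. With $\chi=\Omega^2L_0/\mu_0$ we have*
$$\cos^2\theta_k\ge\big[9(\hat m+1)\chi^2(5\chi)^{\hat m}\big]^{-1}. \tag{3.2}$$

**Proof.** By Lemma 3.1, every block satisfies (2.2) with $\mu'=\mu_0/\Omega$ and $L'=\Omega L_0$. So do its sub-blocks and, by Lemma 2.4, the corrected pair. Also $1/L'\le\zeta\le1/\mu'$, and Step 3 makes at most $\hat m$ updates. Lemmas 2.1(a) and 2.2 show that $H_k$ is $\sqrt\chi$-sectorial and
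$$\frac{1}{(\hat m+1)L'}I\preceq\bar H_k\preceq\frac{(5\chi)^{\hat m}}{\mu'}I .$$
Now apply Lemma 2.1(b), using $(1+2\sqrt\chi)^2\le9\chi$. □

The following estimate has no exponential factor in $\hat m$. It is obtained by letting the metric $\Gamma$ follow the iterates.

**Lemma 3.3.** *Let $G$ be continuous with $0\prec\mu I\preceq G\preceq LI$ at $x_k$ and on the segments $[x_j,x_{j+1}]$, $j\in J_k$. Let $\omega_j\ge0$ be such that $G(x')\preceq e^{\omega_j}G(x)$ for all $x,x'\in[x_j,x_{j+1}]$. If $E=\sqrt\Omega\sum_{j\in J_k}\omega_j\le1/100$, then*
$$\cos^2\theta_k(G(x_k))\ge e^{-104E}\,\Psi(L/\mu).$$

**Proof.** For $k=0$ use Lemma 2.1(b). Let $k\ge1$, consider one block, and let $w$ be the sum of its $\omega_j$. Let $\Gamma$ be the Hessian at the final point of the block.

All Hessians along the block lie between $e^{-w}\Gamma$ and $e^w\Gamma$. Since $y_j$ is the product of an averaged Hessian and $s_j$,
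$$|y_j-\Gamma s_j|_{\Gamma^{-1}}\le(e^w-1)|s_j|_\Gamma\le(e^w-1)e^{w/2}\sqrt{b_j}\le1.1\,w\sqrt{b_j}.$$
For $r=(Y-\Gamma S)v$, Lemma 3.1 now gives
$$|r|_{\Gamma^{-1}}\le1.1\,w\sqrt\Omega\,|v|_A\le1.1\,w\sqrt\Omega\,\big(|Sv|_\Gamma+|r|_{\Gamma^{-1}}\big).$$
Hence (2.3) holds with $\eta=2w\sqrt\Omega$. Together with Lemma 2.4, this shows that the numbers $\eta$ of all updates in Step 3 have sum at most $10E$. Each of them is at most $8E\le0.08$.

We have $1/L\le\zeta\le1/\mu$. If $\Gamma$ is the Hessian at the oldest stored point, then $a\Gamma^{-1}\preceq\zeta I\preceq c\Gamma^{-1}$ with $a=\zeta\mu\le1\le\zeta L=c$. Before each block we pass to the metric of that block, which replaces $a,c$ by $e^{-w}a,e^wc$. Then we apply Lemma 2.3.

The final metric is $G(x_k)$, and the final ratio satisfies
$$c/a\le(L/\mu)\exp(2E+60E/0.92)\le(L/\mu)e^{68E}.$$
Moreover, $H_k$ is $9E$-sectorial. The claim follows from Lemma 2.1(b), since $\Psi(\kappa e^{68E})\ge e^{-68E}\Psi(\kappa)$ and $(1+18E)^2\le e^{36E}$. □

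## 4 Global convergence

**Assumption 4.1.** *The function $f$ is continuous and attains its minimum $f^*$ at $x^*$. At every other point of $\mathcal L=\{x:f(x)\le f_0\}$ it has a nonzero gradient $g(x)$. There is $K\ge2$ such that, for all $x\in\mathcal L\setminus\{x^*\}$ and all $u$ with $f(x+u)\le f(x)$, and with $g=g(x)$, $\rho=|x-x^*|$,*

*(a) $f(x)-f^*\le K|g|\rho$;*

*(b) $-g^Tu\ge|g||u|^2/(K\rho)$;*

*(c) $|g(x+u)-g|\le K|g||u|/\rho$ whenever $|u|\le\rho/K$.*

Condition (b) says that the level set through $x$ lies in a tangent ball of radius $K\rho/2$. We give two families of examples.

First, let the gradient be $L$-Lipschitz, and let $f(x+u)\le f(x)$ imply $-g^Tu\ge\mu|u|^2/2$. This holds for the functions in Assumption 6.1 of [13]. It also holds for strongly quasiconvex functions [10] with Lipschitz gradients, which need not be convex. Taking $u=x^*-x$ gives $\mu\rho/2\le|g|\le L\rho$, and also $f-f^*\le L\rho^2/2$. So Assumption 4.1 holds with $K=2\max\{1,L/\mu\}$.

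Second, let $h$ have minimum value zero and Hessian between $\mu I$ and $LI$, $\mu>0$. Then $f=h^p$ satisfies the assumption for every $p>0$, with $K$ depending only on $p$ and $L/\mu$. Indeed, (b) is unchanged and the constant in (a) is divided by $p$. Condition (c) follows from $g=ph^{p-1}\nabla h$ and $|h(x+u)/h(x)-1|\le4(L/\mu)|u|/\rho$ for $|u|\le\rho$. Examples are $|x|^4$, $|x|$ and $|x|^{1/2}$.

**Theorem 4.1.** *Let $f$ satisfy Assumption 4.1. Let $c_*^2$ be the right side of (3.2) with $\chi=2\Omega^2K^4/(1-\varepsilon_2)^2$. Then Algorithm 3.1 gives*
$$f_{k+\hat m+1}-f^*\le\Big(1-\frac{\varepsilon_1(1-\varepsilon_2)c_*^2}{K^2}\Big)(f_k-f^*),\qquad k\ge0,$$
*and $x_k\to x^*$. If $f$ is continuously differentiable, then also $g_k\to0$.*

**Proof.** (i) Let $\rho_j=|x_j-x^*|$ and $\Lambda_j=|g_j|/\rho_j$. We claim that
$$(1-\varepsilon_2)\rho_j\cos\theta_j/K\le|s_j|\le K\rho_j\cos\theta_j. \tag{4.1}$$
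The upper bound is (b). The lower bound is trivial if $|s_j|>\rho_j/K$. Otherwise it follows from $(1-\varepsilon_2)\sigma_j\le b_j\le K\Lambda_j|s_j|^2$. By (1.1), (4.1) and (a),
$$f_j-f_{j+1}\ge\varepsilon_1(1-\varepsilon_2)K^{-2}\cos^2\theta_j\,(f_j-f^*). \tag{4.2}$$

(ii) Let $k\ge\hat m$ and suppose that $\cos\theta_j\le1/(4\hat mK^2)$ for all $j\in J_k$. Then (4.1) and (c) give $|s_j|\le\rho_j/(4\hat mK)$ and $|y_j|\le|g_j|/(4\hat m)$. Since $((4\hat m+1)/(4\hat m-1))^{\hat m}\le2$, all $\Lambda_j$, $j\in J_k$, lie in an interval $[\Lambda,2\Lambda]$. By (1.1), (b) and (c),
$$b_j\ge(1-\varepsilon_2)\Lambda_j|s_j|^2/K,\qquad|y_j|\le K\Lambda_j|s_j|.$$
Thus Lemma 3.2 applies with $\mu_0=(1-\varepsilon_2)\Lambda/K$ and $L_0=2K^3\Lambda/(1-\varepsilon_2)$. It gives $\cos\theta_k\ge c_*$.

(iii) Since $c_*\le1/(4\hat mK^2)$, any $\hat m+1$ consecutive iterations contain one with $\cos\theta_j\ge c_*$. The rate now follows from (4.2). By (b), the set $\mathcal L$ is compact. Its only minimizer is $x^*$, so $x_k\to x^*$. □

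For smoother functions, the memory and the safeguard disappear from the contraction factor. The form of part (b) below, with a constant measuring the initial nonlinearity, follows the full-memory results in [6], [11].

**Theorem 4.2.** *(a) Let the iterates of Algorithm 3.1 converge to a stationary point $x^*$ near which $G$ is continuous. Let $G(x^*)$ be positive definite with condition number $\kappa_*$, and let $f^*=f(x^*)$. Then*
$$\limsup_{k\to\infty}\frac{f_{k+1}-f^*}{f_k-f^*}\le1-\min\{4\varepsilon_1(1-\varepsilon_1),\,1-\varepsilon_2^2\}\,\frac{4\kappa_*}{(1+\kappa_*)^2}. \tag{4.3}$$
*For exact line searches the bound is $((\kappa_*-1)/(\kappa_*+1))^2$.*

*(b) Let $0\prec\mu I\preceq G(x)\preceq LI$ and $\|G(x)-G(x')\|\le M|x-x'|$ on $\mathcal R^N$. Let $\kappa=L/\mu$ and $\Theta=M^2(f_0-f^*)/\mu^3$. Then*
$$f_{k+1}-f^*\le\Big(1-\frac{\varepsilon_1(1-\varepsilon_2)}{8\kappa}\Big)(f_k-f^*) \tag{4.4}$$
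*for all but at most*
$$k_0=\Big(2\cdot10^4\,\Omega(\hat m+1)^2+\frac{128\kappa}{1-\varepsilon_2}\Big)\frac{\Theta}{\varepsilon_1}$$
*indices $k$. Hence $f_k-f^*\le\epsilon(f_0-f^*)$ for $\epsilon\in(0,1)$ and $k\ge k_0+8\kappa\log(1/\epsilon)/(\varepsilon_1(1-\varepsilon_2))$.*

**Proof.** Write $G_k=G(x_k)$, $r_k=|s_k|_{G_k}^2/\sigma_k$ and $n_k=|g_k|_{G_k^{-1}}$. Then
$$\sigma_k=r_kn_k^2\cos^2\theta_k(G_k). \tag{4.5}$$

(a) In Lemma 3.3 we can take $\omega_j\to0$ and $L/\mu\to\kappa_*$. Hence $\liminf\cos^2\theta_k(G_k)\ge\Psi(\kappa_*)$. Taylor's formula gives
$$b_k=(1+o(1))r_k\sigma_k,\qquad f_k-f_{k+1}=\big(1-(\tfrac12+o(1))r_k\big)\sigma_k,\qquad n_k^2=(2+o(1))(f_k-f^*).$$
By (1.1), $1-\varepsilon_2-o(1)\le r_k\le2(1-\varepsilon_1)+o(1)$. By (4.5),
$$\frac{f_k-f_{k+1}}{f_k-f^*}=\big(r_k(2-r_k)+o(1)\big)\cos^2\theta_k(G_k).$$
Minimizing $r(2-r)$ over the limiting interval gives (4.3). For exact line searches $b_k=\sigma_k$, so $r_k\to1$.

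(b) We may take $\omega_j=M|s_j|/\mu$. Uniform convexity and $f_{j+1}\le f_j$ give $\sigma_j\ge\mu|s_j|^2/2$. Summing (1.1), we obtain $\sum_j\omega_j^2\le2\Theta/\varepsilon_1$.

Call $k$ *regular* if $\sqrt\Omega\sum_{j\in J_k\cup\{k\}}\omega_j\le1/100$. For any other $k$, the squares of these $\omega_j$ have sum greater than $1/(10^4\Omega(\hat m+1))$. Each $j$ occurs for at most $\hat m+1$ values of $k$. Thus at most $2\cdot10^4\Omega(\hat m+1)^2\Theta/\varepsilon_1$ indices are not regular.

Let $k$ be regular. Lemma 3.3 gives $\cos^2\theta_k(G_k)\ge1/(4\kappa)$. Also $(1-\varepsilon_2)\sigma_k\le b_k\le2r_k\sigma_k$. By (1.1) and (4.5),
$$f_k-f_{k+1}\ge\varepsilon_1(1-\varepsilon_2)n_k^2/(8\kappa). \tag{4.6}$$

On the ball $|x-x_k|\le\mu/(2M)$, which is the whole space if $M=0$, we have $G(x)\succeq G_k/2$. If $x^*$ lies in this ball, then
$$f^*\ge f_k+\min_u\big(g_k^Tu+|u|_{G_k}^2/4\big)=f_k-n_k^2,$$
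and (4.6) implies (4.4).

Otherwise let $u$ point towards $x^*$, with $|u|=\mu/(2M)$. By convexity $g(x_k+u)^Tu\le0$, so $n_k|u|_{G_k}\ge-g_k^Tu\ge|u|_{G_k}^2/2$. Hence $n_k^2\ge\mu^3/(16M^2)$. By (4.6), this case occurs at most $128\kappa\Theta/(\varepsilon_1(1-\varepsilon_2))$ times. □

By Theorem 4.1, part (a) applies to every uniformly convex function with a bounded continuous Hessian. The right side of (4.3) is the worst one-step factor of steepest descent with the same line search on a quadratic function with condition number $\kappa_*$.

## 5 The global convergence parameter

The bound (4.3) is the same for all $\varepsilon_D>0$, which might suggest that positive definiteness of the blocks is enough. We show that it is not. In our example the steps almost follow a line, and every two of them form a nearly singular block. These blocks make $H_k$ very small in the direction of the remaining gradient.

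**Theorem 5.1.** *Let $\hat m=4$ and $\varepsilon_D=0$, let the other parameters be arbitrary, and let $\iota>0$. There are a starting point and a function $f\in C^\infty(\mathcal R^8)$, with a Lipschitz Hessian and $\|G(x)-I\|\le\iota$ for all $x$, for which the following holds. Algorithm 3.1, with a constant stepsize that satisfies (1.1) in every iteration, converges to a nonstationary point. All blocks $S^TY$ that it uses are symmetric positive definite.*

**Proof.** We first construct the points and gradients, and then the function. Fix $\vartheta\in(0,\varepsilon_2)$ and the stepsize $t=1-\vartheta$. We choose $\nu>0$ small, and then $\gamma>0$ small in dependence on $\nu$. For $j\ge0$ put
$$\nu_j=\nu2^{-j^2},\quad\pi_j=\prod_{0\le i<j}2\nu_i,\quad d_j=\nu_j+\frac{\sqrt{\pi_{j-1}}}{\nu_j^4},\quad\Delta_j=\frac{\sqrt\gamma\,d_j}{\vartheta^{2j}},\quad\lambda_j=1+\sum_{i\ge j}\Delta_i,$$
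with $\pi_{-1}=\pi_0=1$, and put $\Delta_{-1}=\lambda_0-1+\gamma$.

Constants in $O(\cdot)$ depend only on $\vartheta$; those in $O_\nu(\cdot)$ may also depend on $\nu$. The sequence $d_j$ decreases faster than every geometric sequence, so $\sum_{j\ge-1}\Delta_j=O_\nu(\sqrt\gamma)$.

*(i) The construction.* Let $x_0=0$ and $|g_0|=1$. We verify in (iv) that $\{2j,2j+1\}$ is a block whenever both pairs are stored, and that all other stored pairs are single blocks.

Let $k=2j$, and suppose that $s_k$ and all earlier pairs are known. Let $B_j^{-1}$ be obtained from $I/\lambda_j$ by updates with the pair $k-3$ and the block $\{k-2,k-1\}$, omitting negative indices. Choose $w_j$ such that $p_j=B_jw_j$ is orthogonal to $s_k$. For $j=0$ we take any such $w_0$ with $|p_0|=\gamma$; for $j\ge1$ the choice is given in (5.4).

Let $h_j=w_j^Tp_j$. Let $e_j$ be a unit vector orthogonal to $s_{k-3},\dots,s_k$, to $y_{k-3},\dots,y_{k-1}$ and to $w_j$. It exists in $\mathcal R^8$ because, for $j\ge1$, $w_j$ will lie in the span of the other seven vectors. Then $B_je_j=\lambda_je_j$ and $e_j^Tp_j=0$. Set
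$$q_j=p_j+\lambda_j\sqrt{h_j}\,e_j,\qquad u_j=p_j-(1-\nu_j^2)\sqrt{h_j}\,e_j,$$
$$y_k=(q_j-g_k)/\beta_j,\qquad\beta_j=|q_j-g_k|^2/(\lambda_j\sigma_k). \tag{5.1}$$

Then $b_k=\sigma_k/\beta_j$ and $|y_k|^2/b_k=\lambda_j$. Hence $H_{k+1}=\mathcal U(B_j^{-1};s_k,y_k)$ and $g_{k+1}=q_j-(\beta_j-1)y_k$. With $c_j=t(\beta_j-1)$, the algorithm produces
$$s_{k+1}=c_js_k+\tilde s_j,\qquad\tilde s_j=-t\,(I-s_ky_k^T/b_k)(w_j+\sqrt{h_j}\,e_j).$$
We prescribe $y_{k+1}=c_jy_k+\tilde y_j$ with $\tilde y_j=-\nu_ju_j$. Since $q_j$ and $u_j$ are orthogonal to $s_k$,
$$y_k^T\tilde s_j=s_k^T\tilde y_j=0,\qquad\tilde b_j:=\tilde s_j^T\tilde y_j=t\nu_j^3h_j,\qquad q_j^T\tilde s_j=-t(1+\lambda_j)h_j. \tag{5.2}$$
So the block $\{k,k+1\}$ is symmetric positive definite. It gives the same update as $[s_k,\tilde s_j]$, $[y_k,\tilde y_j]$. Furthermore,
$$g_{k+2}=q_j-(\vartheta c_j/t)y_k+\tilde y_j,\qquad s_{k+2}=\vartheta c_js_k-t\tilde s_j-tH_{k+2}q_j. \tag{5.3}$$
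The next cycle uses
$$w_{j+1}=a_ju_j+a_j's_k,\qquad a_j=\tilde b_j/|\tilde y_j|^2, \tag{5.4}$$
where $a_j'$ is determined by $s_{k+2}^TB_{j+1}w_{j+1}=0$.

Let $s_i^\circ=-s_i/(t\vartheta^i)$ and $y_i^\circ=-y_i/(t\vartheta^i)$. We prove by induction on $j$ that
$$|w_j|^2\le h_j\le\gamma^2\pi_j,\qquad\gamma/2\le|u_j|\le2\gamma,\qquad c_j=\vartheta+O(\Delta_{j-1}), \tag{5.5}$$
$$|s_{i+1}^\circ-s_i^\circ|+|y_{i+1}^\circ-y_i^\circ|=O(\Delta_{j-1}+\Delta_j),\qquad i=2j,\,2j+1. \tag{5.6}$$
For $j=0$, (5.5) is immediate, and $s_0^\circ=g_0$, $y_0^\circ=g_0+O(\Delta_{-1})$. By (5.6), every normalized vector constructed so far lies within $1/10$ of $g_0$ if $\gamma$ is small. The constants below use only this fixed bound, so they do not grow with $j$.

We also use the inverse form of (1.2) for symmetric positive definite $A$ and $H=B^{-1}$, see (2.8) in [13]:
$$B_+=B-BS(S^TBS)^{-1}S^TB+YA^{-1}Y^T .$$
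It shows that
$$B_{j+1}=F_{j+1}+\tilde y_j\tilde y_j^T/\tilde b_j,\qquad F_{j+1}\succeq0,\quad\|F_{j+1}\|=O(1),\quad F_{j+1}s_k=y_k. \tag{5.7}$$

*(ii) The step $s_{k+2}$.* Assume (5.5) for $j$. Then $\tilde s_j=O(\sqrt{h_j})$ and $\tilde y_j=O(\gamma\nu_j)$. Both are $O(\gamma d_j)$, and $\gamma d_j=\sqrt\gamma\,\Delta_j\vartheta^k$. This proves (5.6) for $i=k$.

The matrix $H_{k+2}$ is the update of a matrix $H'$ with the block $\{k,k+1\}$. Here $H'$ is $\zeta I$, $\zeta=O(1)$, $1/\zeta=O(1)$, updated with the block $\{k-2,k-1\}$ if $j\ge1$. Clearly $H'e_j=\zeta e_j$. We claim that, with $h_{-1}=h_0$,
$$H'p_j=O(\sqrt{h_{j-1}}/\nu_j),\qquad p_j^TH'p_j=O(h_j). \tag{5.8}$$

This is clear for $j=0$. For $j\ge1$ let $r=(B_j-H'^{-1})w_j$. The matrix $H'^{-1}$ has the same form (5.7) as $B_j$, and both matrices map $s_{k-2},s_{k-1}$ to $y_{k-2},y_{k-1}$. Therefore $r$ is orthogonal to $s_{k-2}$ and $s_{k-1}$, and
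$$|r|=O(|w_j|),\qquad|r|=O(a_{j-1}|u_{j-1}|)=O\big(\tilde b_{j-1}/(\nu_{j-1}|\tilde y_{j-1}|)\big).$$
It follows that
$$H'p_j=w_j+\zeta\Big(r-s_{k-2}\frac{y_{k-2}^Tr}{b_{k-2}}-\tilde s_{j-1}\frac{\tilde y_{j-1}^Tr}{\tilde b_{j-1}}\Big),\qquad p_j^TH'p_j=h_j+w_j^Tr+\zeta|r|^2 .$$
These formulas give (5.8), because $h_j\le h_{j-1}$ by (iii) of the preceding cycle.

Now let $\alpha=\tilde s_j^Tq_j/\tilde b_j=-(1+\lambda_j)/\nu_j^3$ and $z=H'(q_j-\alpha\tilde y_j)$. The vector $q_j-\alpha\tilde y_j$ is a combination of $p_j$ and $\sqrt{h_j}\,e_j$ with coefficients $O(\nu_j^{-2})$. By (5.8), $z=O(\sqrt{h_{j-1}}/\nu_j^3)$ and $\tilde y_j^Tz=O(h_j/\nu_j)$. Hence
$$H_{k+2}q_j=\alpha\tilde s_j+z-s_k\frac{y_k^Tz}{b_k}-\tilde s_j\frac{\tilde y_j^Tz}{\tilde b_j}=O\big(\sqrt{h_{j-1}}/\nu_j^4\big)=O(\gamma d_j).$$
By (5.3),
$$s_{k+2}=\vartheta s_{k+1}+O(\gamma d_j). \tag{5.9}$$

*(iii) The next cycle.* By (5.4), (5.7) and (5.2),
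$$p_{j+1}=u_j+F_{j+1}w_{j+1},\qquad h_{j+1}=t\nu_jh_j+w_{j+1}^TF_{j+1}w_{j+1}. \tag{5.10}$$
Since $H_{k+2}$ is symmetric and maps $\tilde y_j$ to $\tilde s_j$,
$$s_{k+2}^T\tilde y_j=-tg_{k+2}^T\tilde s_j=-t(q_j^T\tilde s_j+\tilde b_j)=O(h_j).$$
Thus $s_{k+2}^Tu_j=O(h_j/\nu_j)$. The equation for $a_j'$ is
$$s_{k+2}^T(u_j+a_jF_{j+1}u_j+a_j'y_k)=0,$$
and $s_{k+2}^Ty_k$ is bounded below by a constant multiple of $\vartheta^{2k}$. Since $a_j|u_j|=O(\nu_jh_j/\gamma)$, we obtain $|w_{j+1}|=O\big(\nu_jh_j/\gamma+h_j/(\nu_j\vartheta^k)\big)$. Consequently,
$$\frac{|w_{j+1}|^2}{\nu_jh_j}=O\Big(\nu+\gamma^2\sup_i\frac{\pi_i}{\nu_i^3\vartheta^{4i}}\Big).$$
The supremum is finite, so this ratio is as small as we wish. Then (5.10) gives $|w_{j+1}|^2\le h_{j+1}\le2\nu_jh_j$.

It also gives $u_{j+1}-u_j=O(\gamma\sqrt{\pi_{j+1}})$. These increments have sum $O(\gamma\sqrt\nu)$, and $\gamma\le|u_0|\le\sqrt2\gamma$. This proves the bounds on $|u_{j+1}|$.

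Next, $q_{j+1}-q_j=O(\sqrt{h_j})$, so (5.3) gives
$$\bar y:=t(q_{j+1}-g_{k+2})=\vartheta c_jy_k+O(\gamma d_j),\qquad s_{k+2}=\vartheta c_js_k+O(\gamma d_j).$$
By (5.1) and $q_{j+1}^Ts_{k+2}=0$,
$$t\beta_{j+1}=\frac{|\bar y|^2}{\lambda_{j+1}\bar y^Ts_{k+2}}=\frac{\lambda_j}{\lambda_{j+1}}\big(1+O(\sqrt\gamma\,\Delta_j)\big).$$
Hence $c_{j+1}=\vartheta+O(\Delta_j)$ and
$$y_{k+2}=\bar y/(t\beta_{j+1})=\vartheta(1-\Delta_j/\lambda_j)y_{k+1}+O(\gamma d_j). \tag{5.11}$$
Together with (5.9), this proves (5.6) for $i=k+1$ and (5.5) for $j+1$.

*(iv) The splitting.* Let $\xi=\vartheta\Delta_j/(2\lambda_j)$. By (5.9) and (5.11),
$$\big(s_{k+2}-(\vartheta-\xi)s_{k+1}\big)^T\big(y_{k+2}-(\vartheta-\xi)y_{k+1}\big)=-\xi^2b_{k+1}\big(1+O(\sqrt\gamma)\big)<0 .$$
So no positive definite block contains both $k+1$ and $k+2$. By (5.2), the pairs $k$ and $k+1$ pass the symmetry test and the pivot test with $\varepsilon_D=0$. Step 2 therefore produces the stated splitting, and no block is large enough to be cut or marked. This completes the induction.

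*(v) The function.* We add localized corrections to a quadratic function, as is done for the DFP method in [7].

By (5.6), $s_i^\circ\to s^\circ$ and $y_i^\circ\to y^\circ$ faster than geometrically, and both limits equal $g_0+O_\nu(\sqrt\gamma)$. Thus $x_i\to x_\infty$ and $g_i\to g_\infty$. By (5.3), $g_\infty=\lim u_j\ne0$.

Choose a symmetric $\Gamma=I+O_\nu(\sqrt\gamma)$ with $\Gamma s^\circ=y^\circ$, and let
$$Q(x)=g_\infty^T(x-x_\infty)+\tfrac12|x-x_\infty|_\Gamma^2,\qquad r_i=g_i-\nabla Q(x_i).$$
Then $r_i=-\sum_{n\ge i}(y_n-\Gamma s_n)$. For every $l$ we therefore have $|r_i|\le C_l\sqrt\gamma\,\vartheta^{li}$, with $C_l$ independent of $\gamma$ and $i$.

Since $|x_i-x_\infty|=\vartheta^i(1+O_\nu(\sqrt\gamma))$, the balls with centers $x_i$ and radii $R_i=t\vartheta^i/4$ are disjoint. Let $\varphi\in C^\infty$ be supported in the unit ball and equal to one near the origin. Define
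$$f(x)=Q(x)+\sum_{i\ge0}\varphi\big((x-x_i)/R_i\big)\,r_i^T(x-x_i).$$
The series and all its derivatives converge uniformly. Hence $f\in C^\infty$, its Hessian is Lipschitz, $\|G-I\|=O_\nu(\sqrt\gamma)$, and $\nabla f(x_i)=g_i$. By continuity, $\nabla f(x_\infty)=g_\infty\ne0$.

It remains to check (1.1). For $k=2j$, (5.1) and (5.2) give
$$\sigma_k=\beta_jb_k,\qquad\sigma_{k+1}=c_j^2b_k/t+O(h_j),\qquad b_{k+1}=c_j^2b_k+O(h_j),$$
where $h_j/b_k=O_\nu(\gamma^2)$. So, uniformly in $i$,
$$b_i=\big(t+O_\nu(\sqrt\gamma)\big)\sigma_i,\qquad f_i-f_{i+1}=\big(1-t/2+O_\nu(\sqrt\gamma)\big)\sigma_i,$$
where the second relation uses the bound on $G-I$. Since $t>1-\varepsilon_2$ and $1-t/2>1/2>\varepsilon_1$, both conditions (1.1) hold for small $\gamma$. □

## 6 Conclusions

With $\varepsilon_D>0$, the block BNS method converges R-linearly on a class that strictly contains the one in [13], at a rate independent of the dimension. For uniformly convex functions with bounded continuous Hessians, its asymptotic factor is no worse than the worst-case factor of steepest descent. With $\varepsilon_D=0$ and $\hat m=4$, it can fail on a smooth function whose condition number is arbitrarily close to one.

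The results have some limits. The rate in Theorem 4.1 is exponentially slow in $\hat m$. The constant $\Omega$ is very large for small $\varepsilon_D$, although in Theorem 4.2 it affects only the number of exceptional iterations. Convex functions whose level surfaces have points of zero curvature are not covered by Assumption 4.1.
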